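\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mass}{\mathfrak{m}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{trace}}

\title{A SHARP CONDITION FOR STABLE PHASE RETRIEVAL FROM STFT MAGNITUDE WITH A RECTANGULAR WINDOW}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which rectangular windows allow every signal in $\mathbb{C}^N$ to be recovered, up to global phase, from the magnitude of its short-time Fourier transform (STFT). The known least-squares (LS) guarantee requires $N$ to be coprime to a whole interval of integers. We show that a window of length $W$ recovers every signal if and only if $N/2<W<N$ and $\gcd(N,2W)=1$. In this case a semidefinite program (SDP) is exact, even when most of the circulant systems of the LS method are singular. Our main result is that, if also $W\leq(1-\alpha)N$, then the SDP amplifies arbitrary noise by a factor that depends only on $\alpha$. This order is optimal. For large $N$ in the same range, the LS system is invertible only if $N$ is prime, and its inverse then has norm at least $\alpha N/\pi$. The stability proof uses additive combinatorics to reduce the problem to a basis of Dirac combs.
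\end{abstract}

\section{Introduction}

Phase retrieval from STFT magnitude is a basic model in ptychography and speech processing. For non-vanishing signals, short windows suffice under suitable conditions, and recovery is possible by algebraic methods \cite{eldar} or by an SDP \cite{jaganathan}. To recover \emph{every} signal, the window must be longer than half of the signal \cite{bojarovska}.

Bendory and Eldar \cite{be} split the measurements into $N$ circulant systems $G_\ell$, one for each circular diagonal of $xx^*$. When all of them are invertible, LS recovers every signal; see also \cite{bojarovska,beb}. For a rectangular window of length $N/2<W<N$, this holds if $N$ is coprime to each of $2W-N,\dots,W$ \cite[Corollary 3.2]{be}. They also proposed an SDP that constrains the same diagonals, and left its robustness open. These results raise a question: how much of the arithmetic condition is needed for stable recovery, and how much is needed only by LS?

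It is known that invertibility is not necessary for general windows. Bartusel showed that a few eigenvalues of the $G_\ell$ may vanish \cite{bartusel1}, and recently that they may vanish on a square of large lags and large frequencies \cite{bartusel2}. The latter criterion never applies to a rectangular window with a singular $G_\ell$, because such a window has a zero at a frequency of size at most $N/3$. Uniqueness in the presence of holes in the continuous time-frequency plane was proved in \cite{holes}. Stability estimates for discrete STFT measurements, such as \cite{alaifari}, depend on the smallest eigenvalue that is inverted and on the signal. To our knowledge, \cite{be} still gives the best condition for recovering all signals with a rectangular window, and no stability bound independent of $N$ is known for this window, even for prime $N$.

In this paper, we first show that the exact condition is $N/2<W<N$ and $\gcd(N,2W)=1$ (Theorem \ref{th:exact}). We then show that under this condition the SDP of \cite{be} is stable with a constant independent of $N$ and of the signal, provided that $W/N$ is bounded away from one (Theorem \ref{th:stable}). Thus neither the zero eigenvalues of the $G_\ell$ nor the small ones affect the order of the error. The stability proof is by contradiction and does not give a numerical value for the constant.

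Section \ref{sec:form} sets up the problem. Section \ref{sec:pr} presents the recovery guarantees, and Section \ref{sec:proof} proves the stability bound. Section \ref{sec:compare} shows that the bound has optimal order and compares it with LS. Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

Let $N\geq2$, $1\leq W\leq N$ and $g=\mathbf{1}_{[0,W-1]}$. Indices belong to $\Z_N$, and $e(t)=e^{2\pi i t}$. For a signal $x\in\mathbb{C}^N$ we observe
\[
Y[m,k]=\Big|\sum_{n}x[n]g[m-n]e(-kn/N)\Big|^2+\eta[m,k],\qquad m,k\in\Z_N,
\]
where $\eta$ is noise. Following \cite{be}, we put $Z[m,\ell]=\frac1N\sum_kY[m,k]e(-k\ell/N)$ and define a linear map on $N\times N$ matrices by
\[
(\A X)[m,\ell]=\sum_n g[m-n]\,g[m-n-\ell]\,X[n,n+\ell].
\]
The $\ell$th column of $\A X$ is $G_\ell\diag(X,\ell)$, where $G_\ell$ is circulant and $\diag(X,\ell)[n]=X[n,n+\ell]$. We have $\|Z-\A(xx^*)\|_F=\|\eta\|_F/\sqrt N$.

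We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, $\e_n$ for the standard basis, and $\|t\|_{\mathbb T}$ for the distance from $t$ to $\Z$. Let
\[
\widehat X(\ell,k)=\sum_nX[n,n+\ell]e(-kn/N),\qquad
\sigma(\ell,k)=\Big|\sum_n g[n]g[n-\ell]e(-kn/N)\Big|.
\]
The numbers $\sigma(\ell,k)$ are the singular values of $G_\ell$, and
\begin{equation}\label{eq:parseval}
|\widehat X|\leq\|X\|_*,\qquad \|X\|_F^2=\frac1N\sum_{\ell,k}|\widehat X|^2,\qquad
\|\A X\|_F^2=\frac1N\sum_{\ell,k}\sigma^2|\widehat X|^2 .
\end{equation}

Suppose that $N/2<W<N$ and put $M=N-W$. We represent a lag $\ell$ in $(-N/2,N/2]$, and call it \emph{short} if $|\ell|<M$ and \emph{long} otherwise. The product $g[n]g[n-\ell]$ vanishes on one arc of $M+|\ell|$ points if $\ell$ is short, and on two disjoint arcs of $M$ points if $\ell$ is long. Hence $\sigma(\ell,0)\geq1$, and for $k\neq0$,
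\begin{equation}\label{eq:sigma}
\sigma(\ell,k)\,|\sin(\pi k/N)|=
\begin{cases}
|\sin(\pi k(M+|\ell|)/N)|,&\ell\text{ short},\\
2\,|\sin(\pi kM/N)\cos(\pi k\ell/N)|,&\ell\text{ long}.
\end{cases}
\end{equation}

Finally, $\mathcal C$ denotes the closed cone of Hermitian matrices with at most one negative eigenvalue. It contains $X-xx^*$ whenever $X\succeq0$. Testing uniqueness on this cone is standard; see for instance \cite{chen}.

\section{Phase Retrieval with a Rectangular Window}\label{sec:pr}

\subsection{Exact Recovery}

The \emph{graph} of a Hermitian matrix $H$ with zero diagonal joins $p$ and $q$ when $H[p,q]\neq0$.

\begin{lemma}\label{lem:graph}
Let $H$ be a Hermitian matrix, possibly infinite, with zero diagonal and with all finite principal submatrices in $\mathcal C$. Then every non-isolated vertex is adjacent to at least one endpoint of every edge. In particular, the non-isolated vertices form a connected graph.
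\end{lemma}
\begin{proof}
Let $pq$ be an edge, and consider the form defined by $H$ on finitely supported vectors. It has signature $(1,1)$ on the span of $\e_p,\e_q$, so it is positive semidefinite on the $H$-orthogonal complement of this span. If $r$ is adjacent to neither $p$ nor $q$, then $\e_r$ is a null vector in the complement. By Cauchy--Schwarz, it is $H$-orthogonal to the complement as well. Thus $r$ is isolated.
\end{proof}

\begin{theorem}\label{th:exact}
The following are equivalent.
\begin{enumerate}
\item Every $x\in\mathbb{C}^N$ is determined up to global phase by its STFT magnitude.
\item The only $H\in\mathcal C$ with $\A H=0$ is $H=0$.
\item The window length satisfies
\begin{equation}\label{eq:cond}
N/2<W<N\quad\text{and}\quad\gcd(N,2W)=1.
\end{equation}
\end{enumerate}
In this case, for every $x$, the matrix $xx^*$ is the only $X\succeq0$ with $\A X=\A(xx^*)$.
\end{theorem}
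\begin{proof}
Clearly, 2 implies 1 and the last assertion. If \eqref{eq:cond} fails, then one of the following pairs has equal STFT magnitudes.
\begin{itemize}
\item If $W\leq N/2$, take $\e_0\pm\e_W$. If $W=N$, take $\e_0$ and $\e_1$.
\item If $N$ is even, take $\e_0\pm i\e_{N/2}$. This obstruction is known for all real windows; see \cite[Section 2]{bartusel2}.
\item If $d=\gcd(N,W)>1$, take $\mathbf 1_{d\Z_N}$ and its shift by one. Every window contains exactly $W/d$ consecutive teeth of either comb, so all the windowed signals are translates of each other.
\end{itemize}

Now assume \eqref{eq:cond}, and let $H\in\mathcal C$ with $\A H=0$. By \eqref{eq:sigma}, $G_\ell$ is invertible when $\ell=0$ or $\ell$ is long. So $H$ has zero diagonal and all its edges have short lags. For $0<\ell<M$, \eqref{eq:sigma} shows that $\diag(H,\ell)$ has period $\ell+M$, that is,
\begin{equation}\label{eq:shift}
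H[b-\ell,b]=H[b+M,b+M+\ell].
\end{equation}

We claim that if $b$ is non-isolated, then so is $b+M$. If $b$ has a neighbor $b-\ell$ with $0<\ell<M$, this follows from \eqref{eq:shift}. Suppose instead that $b$ has a neighbor $c=b+\ell$ with $0<\ell<M$. Then $c+M$ is non-isolated by \eqref{eq:shift}. It is not adjacent to $c$, since $M$ is long, so it is adjacent to $b$ by Lemma \ref{lem:graph}. As $M<\ell+M<N$, this edge can be short only if $c+M=b-\ell'$ with $0<\ell'<M$. We are back in the first case, and the claim follows.

Suppose that $H\neq0$. Since $M$ generates $\Z_N$, no vertex is isolated. The vertices $b$ and $b+M$ are never adjacent, so by Lemma \ref{lem:graph} every neighbor of $b$ is a neighbor of $b+M$. Iterating, a neighbor of $b$ is adjacent to every vertex, including itself. This is a contradiction.
\end{proof}

For example, the window with $N=105$ and $W=53$ recovers every signal, although $56$ of the $105$ matrices $G_\ell$ are singular.

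\subsection{Stable Recovery}

The following is our main result. It is proved in Section \ref{sec:proof}.

\begin{theorem}\label{th:stable}
For every $0<\alpha<1/2$ there is a constant $C_\alpha$ with the following property. If \eqref{eq:cond} holds and $W\leq(1-\alpha)N$, then
\[
\|H\|_*\leq C_\alpha\|\A H\|_F\qquad\text{for all }H\in\mathcal C .
\]
\end{theorem}

It gives a guarantee for Algorithm \ref{alg:sdp}, which is Algorithm 3 of \cite{be} with all the diagonals in use.

\begin{algorithm}[h]
\caption{Recovery by the SDP of \cite{be}}\label{alg:sdp}
\textbf{Input:} The columns $z_\ell$ of $Z$, and noise levels $\eta_\ell\geq\|z_\ell-G_\ell\diag(xx^*,\ell)\|_2$.\\
\textbf{Output:} An estimate $\hat x$ of $x$.
\begin{enumerate}
\item Minimize $\tr(X)$ over $X\succeq0$ subject to $\|z_\ell-G_\ell\diag(X,\ell)\|_2\leq\eta_\ell$ for all $\ell$.
\item Return $\hat x=\sqrt{\lambda}\,u$, where $\lambda$ is the largest eigenvalue of $X$ and $u$ is a corresponding unit eigenvector.
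\end{enumerate}
\end{algorithm}

\begin{corollary}
Under the assumptions of Theorem \ref{th:stable}, let $\varepsilon^2=\sum_\ell\eta_\ell^2$. For every $x\neq0$ and every noise, Algorithm \ref{alg:sdp} satisfies
\[
\|X-xx^*\|_*\leq2C_\alpha\varepsilon,\qquad
\min_\phi\|\hat x-e^{i\phi}x\|_2\leq 4C_\alpha\varepsilon/\|x\|_2 .
\]
\end{corollary}
\begin{proof}
Both $X$ and $xx^*$ are feasible, so $\|\A(X-xx^*)\|_F\leq2\varepsilon$. This gives the first bound. Since $\hat x\hat x^*$ is a best rank-one approximation of $X$, we get $\|\hat x\hat x^*-xx^*\|_*\leq4C_\alpha\varepsilon$. If the phase is chosen so that $x^*\hat x\geq0$, then the left side equals $\|\hat x-x\|_2\|\hat x+x\|_2\geq\|\hat x-x\|_2\|x\|_2$.
\end{proof}

\section{Proof of the Stability Bound}\label{sec:proof}

We will argue by contradiction along a sequence with $N\to\infty$. All objects depend on the sequence index, which we suppress. We fix a non-principal ultrafilter and take all limits along it, so every bounded sequence converges. The symbols $O$, $o$, $\lesssim$ and $\asymp$ refer to this limit. In particular, $t\gtrsim1$ means that $\lim t>0$.

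The proof has two parts. We first show that a nearly invisible matrix has a large entry in some basis of Dirac combs. We then apply Lemma \ref{lem:graph} to the limit of the matrix in that basis.

\subsection{Matrices That Are Almost Invariant Under a Shear}

Let $\tau(a,b)=(b,2b-a)$ and $UF=F\circ\tau$. The map $U$ shifts the $\ell$th diagonal by $\ell$, so $\widehat{UF}(\ell,k)=e(k\ell/N)\widehat F(\ell,k)$. For a subgroup $K$ of $\Z_N$, let $K^\perp=\{k: kt=0\text{ for all }t\in K\}$. We use two published results, valid for finite sets in any abelian group.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers} \cite[Section 2.5]{taovu}. If $a_1+a_2=a_3+a_4$ has $\gtrsim|A_0|^3$ solutions in $A_0$, then some $A\subseteq A_0$ satisfies $|A|\gtrsim|A_0|$ and $|A+A|\lesssim|A|$.
\item \emph{Green--Ruzsa} \cite{greenruzsa}. If $|A+A|\lesssim|A|$, then $A$ lies in a set of cardinality $O(|A|)$ that is the sum of a subgroup and a generalized arithmetic progression of dimension $O(1)$.
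\end{itemize}

\begin{proposition}\label{prop:inverse}
Let $N$ be odd and $F[a,b]=B[a,b]\mathbf 1_I(b-a)$, where $\|B\|_*=O(1)$ and $I$ is an arc of $\Z_N$. Suppose that $\|F\|_F\gtrsim1$, and that $\|UF-F\|_F=o(1)$ or $\|UF+F\|_F=o(1)$. Then there are a subgroup $K$ and a coset $\delta$ of $K\times K^\perp$ such that $\frac1N\sum_{\delta}|\widehat F|^2\gtrsim1$.
\end{proposition}

\begin{proof}
Normalize $\|F\|_F=1$. Let $B=\sum s_iu_iv_i^*$ be a singular value decomposition, and let $\mu$ be the probability vector proportional to $\sum s_i(|u_i|^2+|v_i|^2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dom}
|F[a,b]|^2\lesssim\mu(a)\mu(b).
\end{equation}
Fix $\theta>0$ and cut $\Z_N$ into $O(\theta^{-2})$ arcs, called cells, each of which is a single point or has $\mu$-mass at most $\theta^2$. In row $a$, replace $a+I$ by the union of the cells it contains. This affects at most two cells in each row, so it changes $F$ by $O(\theta)$ in Frobenius norm. The new matrix is a sum of submatrices of $B$, one for each cell, and so has nuclear norm $O(\theta^{-2})$. Therefore every matrix $R$ satisfies
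\begin{equation}\label{eq:tight}
|\langle F,R\rangle|\lesssim\theta\|R\|_F+\theta^{-2}\|R\|_{\rm op},
\end{equation}
with a constant independent of $\theta$.

\medskip\noindent\emph{Step 1: a single scale.}
Draw $(a_0,a_1)$ with probability $p=|F[a_0,a_1]|^2$, and put $a_j=a_0+j(a_1-a_0)$ and $\mu_j=\mu(a_j)$. Since $\||F|\circ\tau-|F|\|_F=o(1)$, the ratios $|F[a_j,a_{j+1}]|^2/p$ for $j=\pm1$ tend to one in probability. By \eqref{eq:dom}, with probability $1-o(1)$,
\[
0<p\lesssim\min(\mu_{-1}\mu_0,\ \mu_0\mu_1,\ \mu_1\mu_2).
\]
For $(i,j)=(0,1),(0,2),(-1,1)$, the pair $(a_i,a_j)$ determines $(a_0,a_1)$, because $N$ is odd. So each of the three events $p<\mu_i\mu_j/10$ has probability at most $1/10$. Comparing the upper and lower bounds on $p$, we obtain $\mu_0\asymp\mu_1\asymp\mu_2\asymp\sqrt p$ with probability at least $1/2$.

Let $\pi_s$ be the probability that this occurs with $2^{-s-1}<\mu_0\leq2^{-s}$. In that event $a_0,a_1,a_2$ lie in $D_s=\{a:\mu(a)\asymp2^{-s}\}$, with suitable fixed constants. By \eqref{eq:dom}, $\pi_s\lesssim\mu(D_s)^2$. The sets $D_s$ have bounded overlap, so $\sum\sqrt{\pi_s}=O(1)$. As $\sum\pi_s\geq1/2$, some $\pi_s\gtrsim1$. With $n=2^s$ and $D=D_s$, we have $|D|\lesssim n$ and a set $E$ of $\asymp n^2$ pairs such that
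\[
a,\ b,\ 2b-a\in D\quad\text{and}\quad|F[a,b]|\asymp1/n\qquad\text{for }(a,b)\in E.
\]

\medskip\noindent\emph{Step 2: a progression.}
For a small constant $c$, let $A_0$ be the set of $a$ that are the first coordinate of at least $cn$ pairs in $E$. Then $|A_0|\asymp n$ and $\sum_{b\in D}(\mathbf 1_{A_0}*\mathbf 1_D)(2b)\gtrsim n^2$. Two applications of Cauchy--Schwarz give
\[
n^3\lesssim\|\mathbf 1_{A_0}*\mathbf 1_D\|_2^2\leq\|\mathbf 1_{A_0}*\mathbf 1_{A_0}\|_2\,\|\mathbf 1_D*\mathbf 1_D\|_2 ,
\]
so $\|\mathbf 1_{A_0}*\mathbf 1_{A_0}\|_2^2\gtrsim n^3$. The two quoted theorems now give $A\subseteq A_0$ with $|A|\asymp n$, a subgroup $K_0$, a homomorphism $\varphi:\Z^d\to\Z_N$ with $d=O(1)$, and a norm $\|v\|=\max_i|v_i|/L_i$ on $\mathbb R^d$, such that the sets
\[
P_r=K_0+\{\varphi(v):v\in\Z^d,\ \|v\|\leq r\}
\]
satisfy $A-A\subseteq P_1$ and $|P_r|=O(n)$ for each fixed $r$. The last bound holds because $P_r$ is covered by boundedly many translates of the set containing $A$.

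Let $\Lambda=\varphi^{-1}(K_0)$, a lattice in $\mathbb R^d$. Each of its successive minima for $\|\cdot\|$ is either bounded or tends to infinity. Let $V$ be the real span of independent lattice vectors attaining the bounded minima. Every point of $V$ is then within a constant $C_0$ of $\Lambda$. Choose an integer $J\to\infty$ so slowly that all vectors of $\Lambda$ of norm at most $3J$ lie in $V$, and that $J\,\||F|\circ\tau-|F|\|_F=o(1)$.

\medskip\noindent\emph{Step 3: a subgroup.}
Let $E_1=\{(a,b)\in E:a\in A\}$, so $|E_1|\asymp n^2$. For $0\leq j\leq J$ and a small constant $c'$, all but $o(n^2)$ elements of $\tau^jE_1$ lie in $\{|F|\geq c'/n\}$, a set of size $O(n^2)$. By Cauchy--Schwarz,
\[
\sum_{0\leq i,j\leq J}|\tau^iE_1\cap\tau^jE_1|\gtrsim J^2n^2 .
\]
Hence there is $E_2\subseteq E_1$, with $|E_2|\gtrsim n^2$, each element of which is mapped into $E_1$ by $\tau^j$ for $\gtrsim J$ values of $j\in[-J,J]$. Let $T=\{b-a:(a,b)\in E_2\}$. Then $|T|\gtrsim n$.

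Fix $\ell\in T$. Since $\tau^j(a,a+\ell)$ has first coordinate $a+j\ell$, we have $j\ell\in P_1$ for $\gtrsim J$ values of $j\in[-J,J]$. Two of these values differ by a positive integer $q_\ell=O(1)$, and one of them, say $h$, has $|h|\gtrsim J$. Choose $v,w\in\Z^d$ with $\|v\|\leq2$, $\|w\|\leq1$, $\varphi(v)\in q_\ell\ell+K_0$ and $\varphi(w)\in h\ell+K_0$. The vector $hv-q_\ell w$ lies in $\Lambda$ and has norm at most $3J$, so it lies in $V$. Thus $v$ is within $O(1/J)$ of $V$, uniformly in $\ell$.

Let $S=\{0\}\cup\{\pm q_\ell\ell:\ell\in T\}$. Multiplication by $q$ on $\Z_N$ is at most $q$-to-one, so $|S|\gtrsim n$. For fixed $r$, each element of the $r$-fold sumset $rS$ is represented modulo $K_0$ by a vector within $1$ of $V$, hence within $1+C_0$ of $\Lambda$. So $rS\subseteq P_{1+C_0}$, and $|rS|\lesssim n$ with a constant independent of $r$.

If $rS$ is not the group generated by $S$, then there are elements of word lengths $0,3,6,\dots$ up to $r-1$. The corresponding translates of $S$ are disjoint and lie in $rS$, so $|rS|\geq r|S|/3$. For a large fixed $r$ this is impossible. Thus $S$ generates a group of order $O(n)$. Let $K$ be its preimage under multiplication by a bounded common multiple of the $q_\ell$. Then $T\subseteq K$ and $|K|\asymp n$.

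Each pair in $E_2$ lies in $\Omega\times\Omega$, where $\Omega$ is the intersection of $D$ with some coset of $K$. The square roots of the numbers of pairs in these blocks sum to at most $|D|$. So one block $\Omega\times\Omega$ contains $\gtrsim n^2$ pairs of $E_2$.

\medskip\noindent\emph{Step 4: characters.}
The restriction $F_\Omega$ of $F$ to this block has $\|F_\Omega\|_F\gtrsim1$. Taking $R=F_\Omega$ in \eqref{eq:tight} gives $\|F_\Omega\|_{\rm op}\gtrsim1$. The entries of $F_\Omega$ are $O(1/n)$ by \eqref{eq:dom}, so its leading singular vectors have entries $O(n^{-1/2})$. Write $(u\otimes v)[a,b]=u[a]v[b]$. We have found unit vectors $u,v$, supported on one coset of $K$ and with entries $O(n^{-1/2})$, such that $|\langle F,u\otimes v\rangle|\gtrsim1$.

Expand $u$ in the orthonormal basis of normalized characters on this coset. Write $u=u'+u''$, where $u'$ consists of the at most $\kappa^{-2}$ terms whose coefficients have modulus at least $\kappa$. Let $R=U^{-1}(u''\otimes v)$. For unit vectors $y,z$,
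\[
|y^TRz|=\Big|\sum_b v[b]\,y[b]\,(u''*z)[2b]\Big|\leq\|v\|_\infty\|u''*z\|_2\lesssim n^{-1/2}\kappa|K|^{1/2}\lesssim\kappa .
\]
Also $|\langle F,u''\otimes v\rangle|=|\langle F,R\rangle|+o(1)$. By \eqref{eq:tight}, this is less than half of $|\langle F,u\otimes v\rangle|$ if $\kappa$ is a small enough constant. So some normalized character $\chi$ satisfies $|\langle F,\chi\otimes v\rangle|\gtrsim1$.

The entries of $\chi$ are again $O(n^{-1/2})$. The same argument, with the two coordinates exchanged and $U$ replaced by $U^{-1}$, gives a normalized character $\chi'$ with $|\langle F,\chi\otimes\chi'\rangle|\gtrsim1$. Since $\widehat{\chi\otimes\chi'}$ is supported on a single coset of $K\times K^\perp$, Parseval's identity completes the proof.
\end{proof}

\subsection{Reduction to a Basis of Dirac Combs}

Suppose that Theorem \ref{th:stable} fails. Then there is a sequence of pairs $(N,W)$ satisfying \eqref{eq:cond} and $M\geq\alpha N$, with matrices $H\in\mathcal C$ such that $\|H\|_*=1$ and $\|\A H\|_F=o(1)$. By Theorem \ref{th:exact} and compactness, $N\to\infty$. Define the \emph{mass} of $Q\subseteq\Z_N^2$ by
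\[
\mass(Q)=\frac1N\sum_Q|\widehat H|^2\leq|Q|/N .
\]

\begin{lemma}\label{lem:coset}
There are a subgroup $K$ and a coset $\delta$ of $K\times K^\perp$ with $\mass(\delta)\gtrsim1$.
\end{lemma}
\begin{proof}
Let $F_1[a,b]=H[a,b-M]$ when $b-a\in[M,2M)$, and $F_2[a,b]=H[a+M,b+M]-H[a,b]$ when $b-a$ is long. All other entries are zero. By \eqref{eq:parseval} and \eqref{eq:sigma},
\begin{equation}\label{eq:F12}
\|UF_1-F_1\|_F\leq2\|\A H\|_F,\qquad\|UF_2+F_2\|_F\leq2\|\A H\|_F .
\end{equation}
Moreover, $|\widehat F_1(\ell,k)|\leq|\widehat H(\ell-M,k)|$ and $|\widehat F_2|\leq2|\widehat H|$. So Proposition \ref{prop:inverse} proves the lemma unless both $\|F_1\|_F$ and $\|F_2\|_F$ are $o(1)$. We now exclude this case.

In that case the part of $H$ on short lags is $o(1)$ in Frobenius norm, and so is the whole matrix $H[a+M,b+M]-H[a,b]$. Since $\sigma(0,0)=W$, \eqref{eq:parseval} gives $\tr H=o(1)$. Hence $H=H_+-xx^*$, where $H_+\succeq0$, $H_+x=0$ and $\|x\|_2^2\to1/2$. The shift $x'$ of $x$ by $M$ satisfies $x'^*Hx'=-\|x\|_2^4+o(1)$, which forces $|x^*x'|=\|x\|_2^2-o(1)$.

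Therefore the probability vector $\nu=|x|^2/\|x\|_2^2$ is invariant under a shift by $M$, up to $o(1)$ in $\ell^1$. As $M$ has order $N\to\infty$, it follows that $\max\nu=o(1)$. Also, every arc of $M$ points has $\nu$-measure at least $\alpha/2$, because $\lceil1/\alpha\rceil$ of its consecutive shifts by $M$ cover $\Z_N$.

Cut $\Z_N$ into $O(1)$ consecutive arcs with $\nu$-measures in $[\alpha/20,\alpha/5]$. Two neighboring arcs together have fewer than $M$ points. Let $x_i$ be the restriction of $x$ to the $i$th arc, and let $w_i=H_+^{1/2}x_i/\|x_i\|_2^2$. For $|i-j|\leq1$ we have $x_j^*Hx_i=o(1)$, so $w_j^*w_i=1+o(1)$. Thus $\|w_1\|_2\to1$ and $w_i=w_1+o(1)$ for all $i$. This gives $0=H_+^{1/2}x=\|x\|_2^2w_1+o(1)$, a contradiction.
\end{proof}

If $|K|=O(1)$, then $\delta$ lies in boundedly many sets $\{\ell\}\times\Z_N$, so we may replace $K$ by $\{0\}$. Similarly, if $N/|K|=O(1)$ we may replace $K$ by $\Z_N$. This leaves three cases: $K=\{0\}$, $K=\Z_N$, or both $|K|$ and $N/|K|$ tend to infinity.

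Let $\mathcal L=K\times K^\perp$ and $\Gamma=\Z_N^2/\mathcal L$. Both groups have order $N$. Define unitary maps by $\pi(\ell,k)\e_n=e(-kn/N)\e_{n+\ell}$, so that $\widehat H(\lambda)=\tr(H\pi(\lambda))$. For $\gamma\in\Gamma$ with representative $(s,t)$, put
\[
f_\gamma=|K|^{-1/2}\pi(s,t)\mathbf 1_K,\qquad\chi_\gamma(\ell,k)=e((t\ell-sk)/N).
\]
For $\lambda\in\mathcal L$ we have $\pi(\lambda)f_\gamma=\chi_\gamma(\lambda)f_\gamma$, and the $\chi_\gamma$ are the distinct characters of $\mathcal L$. So the combs $f_\gamma$ form an orthonormal basis, the finite Zak basis. Write $H_{\gamma,\gamma'}=f_\gamma^*Hf_{\gamma'}$.

If $\lambda_0$ lies in the coset $\delta$, then $\pi(\lambda_0)f_\gamma$ is a unimodular multiple of $f_{\gamma+\delta}$. Computing the trace in this basis gives, for $\lambda\in\mathcal L$,
\begin{equation}\label{eq:zak}
|\widehat H(\lambda_0+\lambda)|=\Big|\sum_\gamma c_\gamma\chi_\gamma(\lambda)\Big|,\qquad
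|c_\gamma|=|H_{\gamma,\gamma+\delta}|,\qquad\sum_\gamma|c_\gamma|\leq\|H\|_*=1 .
\end{equation}
Consequently $\mass(\delta)=\sum|c_\gamma|^2$, and for every $\beta\in\Gamma$,
\begin{equation}\label{eq:corr}
\frac1N\Big|\sum_{\delta}|\widehat H|^2\chi_\beta\Big|\leq\sum_\gamma|c_\gamma c_{\gamma+\beta}|\leq2\max_\gamma\min(|c_\gamma|,|c_{\gamma+\beta}|).
\end{equation}

\subsection{The Limit Graph}

Let $\Gamma^\infty$ be the ultraproduct of the groups $\Gamma$. Its elements are sequences, identified when they agree along the ultrafilter. An element is torsion exactly when the orders of its terms are bounded. Define $H^\infty[\gamma,\gamma']=\lim H_{\gamma,\gamma'}$. All finite principal submatrices of $H^\infty$ lie in $\mathcal C$.

Call $\delta\in\Gamma^\infty$ \emph{active} if $\mass(\delta)\gtrsim1$. By \eqref{eq:zak}, this holds exactly when $H^\infty[\gamma,\gamma+\delta]\neq0$ for some $\gamma$. Active elements exist by Lemma \ref{lem:coset}. If the left side of \eqref{eq:corr} is $\gtrsim1$, then $H^\infty$ has two nonzero rows whose indices differ by $\beta$.

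By \eqref{eq:parseval}, the set where $\sigma^2>\|\A H\|_F$ has mass $o(1)$. At every other point we have $k\neq0$, and by \eqref{eq:sigma} one of the following holds, with a uniform $o(1)$:
\[
\begin{array}{lll}
(\mathrm S_+)&0\leq\ell<M,&\|k(\ell+M)/N\|_{\mathbb T}=o(1);\\
(\mathrm S_-)&-M<\ell<0,&\|k(\ell-M)/N\|_{\mathbb T}=o(1);\\
(\mathrm L_1)&\ell\text{ long},&\|k\ell/N-1/2\|_{\mathbb T}=o(1);\\
(\mathrm L_2)&\ell\text{ long},&\|kM/N\|_{\mathbb T}\leq o(1)\,\|k/N\|_{\mathbb T}.
\end{array}
\]
We call a condition \emph{negligible} on a coset if it holds at $o(N)$ of its points. Those points then have mass $o(1)$.

Let $q$ be the order of $\delta+(s,0)$ in $\Gamma$. Products of elements of $K$ and $K^\perp$ vanish, so on $\delta$ the function $k(\ell+s)/N$ is affine. It is uniformly distributed on a coset of $q^{-1}\Z/\Z$. Its values are also multiples of $q^{-2}$, since $qk\in K^\perp$ and $q(\ell+s)\in K$. As $q$ is odd, these values stay away from $1/2$ when $q$ is bounded. Writing $\omega=(M,0)\in\Gamma^\infty$, we conclude:
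\begin{itemize}
\item $(\mathrm L_1)$ is negligible on every coset;
\item $(\mathrm S_\pm)$ is negligible on $\delta$ unless $\delta\pm\omega$ is torsion.
\end{itemize}

Suppose for the moment that $N/|K|\to\infty$. Since $\gcd(M,N)=1$, the element $\omega$ has infinite order. On each coset, $kM/N$ is uniformly distributed on $N/|K|$ equally spaced values, so $(\mathrm L_2)$ is negligible. Therefore
\begin{equation}\label{eq:active}
\text{for each active $\delta$, exactly one of $\delta+\omega$ and $\delta-\omega$ is torsion.}
\end{equation}
In particular, no torsion element is active. So $H^\infty$ has zero diagonal, and Lemma \ref{lem:graph} applies in Cases 1 and 2 below.

\medskip\noindent\emph{Case 1: $K=\{0\}$.}
The Zak basis is the standard basis, and no long lag is active. Take an edge $(a,b)$, oriented so that $\ell=b-a\in(0,M)$. The mass at this lag comes from $(\mathrm S_+)$, so $\ell+M$ is torsion. The first inequality in \eqref{eq:F12} shows that \eqref{eq:shift} holds for $H^\infty$, so $b+M$ is non-isolated. It is not adjacent to $b$, because $M$ is long. It is not adjacent to $a$, because $\ell+M$ is torsion. This contradicts Lemma \ref{lem:graph}.

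\medskip\noindent\emph{Case 2: $|K|\to\infty$ and $N/|K|\to\infty$.}
By \eqref{eq:active}, the second coordinate of an active element is torsion. By connectedness, the same holds for the difference of any two non-isolated vertices.

Let $\delta$ be active. By \eqref{eq:active}, all but $o(1)$ of its mass satisfies the same one of $(\mathrm S_+)$ and $(\mathrm S_-)$, and $\sin(2\pi\ell/N)$ has constant sign there. On $\delta$, the ratio $\ell/N$ is uniformly distributed on $|K|$ equally spaced values. So the points where $|\sin(2\pi\ell/N)|<c$ have mass $O(c)+o(1)$. Taking $c$ small gives
\[
\frac1N\Big|\sum_\delta|\widehat H(\ell,k)|^2\sin(2\pi\ell/N)\Big|\gtrsim1 .
\]
By \eqref{eq:corr}, two non-isolated vertices differ by $(0,1)$. This element has order $|K|\to\infty$, a contradiction.

\medskip\noindent\emph{Case 3: $K=\Z_N$.}
The Zak basis is the Fourier basis, $\omega=0$, and we identify the coset $\Z_N\times\{k\}$ with $k$. The element $0$ is not active, because $\sigma(\ell,0)\geq1$. So Lemma \ref{lem:graph} applies. A fixed integer $j\neq0$ is not active either: it has infinite order, and $(\mathrm L_2)$ fails because $\|jM/N\|_{\mathbb T}\geq1/N$.

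Suppose first that there is an edge $(t,t+k)$ with $k$ of infinite order. The mass of any active element of infinite order comes from $(\mathrm L_2)$. Hence $\|kM/N\|_{\mathbb T}\to0$, and the short lags in the coset $k$ have mass $o(1)$. Put
\[
\psi(\ell)=\sum_{\gamma\in\Z_N}H_{\gamma,\gamma+k}\,e((\gamma-t)\ell/N),\qquad
\Psi(\theta)=\sum_{j\in\Z}H^\infty[t+j,t+j+k]\,e(j\theta).
\]
Taking $\lambda_0=(0,k)$ in \eqref{eq:zak}, where now $c_\gamma=H_{\gamma,\gamma+k}$, gives $|\psi(\ell)|=|\widehat H(\ell,k)|\leq1$. The series $\Psi$ converges absolutely and has a nonzero constant term. Comparing Fourier coefficients shows that the measures with weight $\psi(\ell)/N$ at $\ell/N$ converge weakly to $\Psi(\theta)\,d\theta$ on $\mathbb R/\Z$. Hence $\Psi$ vanishes on $(-\rho,\rho)$, where $\rho=\lim M/N>0$.

Let $j\neq0$ index a nonzero coefficient of $\Psi$. Then $t+j$ and $t+j+k$ are non-isolated. They are not adjacent to $t$ and $t+k$, respectively, so by Lemma \ref{lem:graph} both $k-j$ and $k+j$ are active. At least one of them has infinite order, since $2j$ does. For that sign $\|(k\pm j)M/N\|_{\mathbb T}\to0$, and therefore $j\rho\in\Z$. Thus $\Psi$ has period $\rho$. It vanishes on $(-\rho,\rho)$, so $\Psi=0$, a contradiction.

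It follows that all active elements are torsion. By connectedness, so is the difference of any two non-isolated vertices. Let $k$ be active. Then $kM/N$ is a nonzero element of $\mathbb R/\Z$ of bounded odd order. So $(\mathrm L_2)$ fails, and $|\sin(2\pi kM/N)|\gtrsim1$. Under either $(\mathrm S_+)$ or $(\mathrm S_-)$,
\[
\sin(2\pi\ell/N)\sin(2\pi k\ell/N)=-|\sin(2\pi\ell/N)|\sin(2\pi kM/N)+o(1).
\]
As in Case 2, the average over $\ell$ of $|\widehat H(\ell,k)|^2$ times the left side has modulus $\gtrsim1$. Expanding the sines and using \eqref{eq:corr}, we find two non-isolated vertices that differ by $\pm1\pm k$ for some choice of signs. This element has infinite order. The contradiction proves Theorem \ref{th:stable}. \qed

\section{Sharpness and Comparison with Least Squares}\label{sec:compare}

Throughout this section we assume \eqref{eq:cond}.

\begin{proposition}\label{prop:sharp}
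There is a nonzero $H=xx^*-yy^*$ with $\|H\|_*\geq\sqrt2\,\|\A H\|_F$. If $2\leq M\leq N/4$, there is one with $\|H\|_*\geq c\,(N/M)\|\A H\|_F$, where $c>0$ is absolute.
\end{proposition}
\begin{proof}
Every matrix $H=uv^*+vu^*$ has the required form, with $x,y=(u\pm v)/\sqrt2$.

For the first claim, take $r=(N-1)/2$, $u=\e_r$ and $v=\e_0-\e_{-1}$. Then $\|H\|_*=2\sqrt2$, and only the lags $\pm r$ occur. We have $(\A H)[m,\pm r]=g[m-r](g[m]-g[m+1])$, so $\|\A H\|_F\leq2$.

For the second, fix a smooth function $\psi$ that is positive on $(0,1/4)$ and zero elsewhere. Let $\xi=\lfloor M/2\rfloor/M\in[1/3,1/2]$. For $0\leq n<N$, put $u[n]=\psi(n/N)$ and $v[n]=\psi(n/N-1/2)e(\xi n)$. Then $\|H\|_*\asymp N$, and only long lags occur. Each entry of $\A H$ is the sum of a diagonal of $H$, minus its sums over two arcs of $M$ points. Since $M\xi\in\Z$, summation by parts bounds each arc sum by $O(M/N)$. Summing by parts twice bounds the full sum by $O(1/N)$. Hence $\|\A H\|_F=O(M)$.
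\end{proof}

By the first claim, no method can improve the order of the bound in Theorem \ref{th:stable}. By the second, the dependence on $\alpha$ cannot be removed.

In the other direction, $\|\A H\|_F\leq W\|H\|_*$ for all $H$, while a constant unit signal has $\|\A(xx^*)\|_F\geq\frac1N\sum_\ell\sigma(\ell,0)=W^2/N$. So for $W\leq(1-\alpha)N$, the ratio of the optimal upper and lower Lipschitz constants of $xx^*\mapsto\A(xx^*)$ has order exactly $N$.

\begin{proposition}
All the $G_\ell$ are invertible if and only if $N$ is coprime to each of $M,\dots,2M$. If $M\geq\sqrt N$, this forces $N$ to be prime. Whenever all the $G_\ell$ are invertible, $\max_\ell\|G_\ell^{-1}\|_{\rm op}\geq M/\pi$.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:sigma}, and its condition is the one in \cite[Corollary 3.2]{be}. A composite $N$ has a prime factor at most $\sqrt N$, which divides one of $M,\dots,2M$ if $M\geq\sqrt N$. Finally, the $M$ integers $s\in[M,2M)$ have distinct inverses modulo $N$. One of these inverses, $k$, satisfies $\|k/N\|_{\mathbb T}\geq M/(2N)$. For this pair, $\sigma(s-M,k)=\sin(\pi/N)/|\sin(\pi k/N)|\leq\pi/M$.
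\end{proof}

Part of this loss survives the eigenvector step of the LS algorithm. Let $R$ have the entries $e(kn/N)$ on the diagonal $s-M$ and zeros elsewhere. Take $x=\e_0$, and add the noise $t\A(R+R^*)$ to $Z$, with $t>0$ small. Its norm is at most $2\pi t\sqrt N/M$. LS returns the matrix $xx^*+t(R+R^*)$. To first order in $t$, its leading rank-one part differs from $xx^*$ by at least $t\|(R+R^*)\e_0\|_2\geq\sqrt2\,t$. For $M\geq\alpha N$ the noise is therefore amplified by at least a multiple of $\sqrt N$, whereas the factor for Algorithm \ref{alg:sdp} stays bounded.

\section{Conclusion}\label{sec:concl}

A rectangular window recovers every signal exactly when $N/2<W<N$ and $\gcd(N,2W)=1$. The remaining coprimality conditions in the LS guarantee are needed only for linear inversion. When $W/N$ is bounded away from one, the positivity constraint in the SDP removes the effect of the zero and the small eigenvalues, and gives an error bound of optimal order.

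Two quantitative questions remain open. The first is to obtain an explicit value of $C_\alpha$. The second is its growth as $\alpha\to0$, which by Proposition \ref{prop:sharp} is at least of order $1/\alpha$.

\end{document}
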